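# An Exponential NP-Hardness Gap for Deterministic Büchi Automata, with Consequences for Canonical Forms and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for some fixed $\varepsilon>0$, it is NP-hard to distinguish languages that have a deterministic Büchi automaton (DBA) with $n$ states from languages for which every deterministic ω-automaton needs more than $2^{n^\varepsilon}$ states. The alphabet is binary, and the language is given by a history-deterministic co-Büchi automaton with at most $n$ states for its complement.

The reduction extracts a satisfying assignment from every sufficiently small automaton. Unless 3SAT has circuits of subexponential size, it follows that for some $\varepsilon>0$ no canonical form that maps DBAs to deterministic automata is computable in time $2^{O(n^\varepsilon)}$. Under the same assumption, this bound also applies to computing characteristic samples, in the sense of Bohn and Löding, for any polynomial-time passive learner with deterministic output. Without any complexity assumption, we show that learning $n$-state DBAs from membership and equivalence queries with deterministic hypotheses requires queries of total size $2^{n^{1/13}}$ for large $n$.

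**Keywords and phrases** deterministic Büchi automata, canonical forms, hardness of approximation, characteristic samples, active learning

## 1 Introduction

The minimal DFA of a regular language is small, depends only on the language, and can be computed efficiently. The classical algorithms for learning DFAs from examples [13] and from queries [3] rely on this combination. Whether deterministic automata on infinite words admit a similar object is a basic question of their theory. They do for weak automata [20], but already for deterministic Büchi automata (DBAs) the right congruence of a language does not determine a transition structure.

The difficulty is visible in the passive learner of Bohn and Löding [7]. It builds a DBA by restarting DFAs that search for finite patterns, and their paper offers two choices for these DFAs. One is determined by the language but can be exponentially large [7, Proposition 14]. The other has polynomial size but depends on a DBA that is already known [7, Lemma 17]. Their characteristic samples are based on the first choice, and they ask whether the approach can be improved to polynomial data. The precise parity automaton of [8] is also determined by the language, and it can be exponentially large as well.

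Efficient canonical forms have been found outside the class of deterministic automata. Examples are history-deterministic co-Büchi automata [2, 19], chains of such automata [11], and layered automata [9]. It has not been clear whether giving up determinism is necessary. Exact minimization of DBAs is NP-hard [23, 1], but a canonical form or a learner need not produce a minimal automaton. A polynomial or even quasi-polynomial overhead would be a substantial improvement.

In this paper we show that the obstacle is exponential, by which we mean of order $2^{n^{\Omega(1)}}$. Our main result (Theorem 12) associates a DBA language over $\{0,1\}$ with a 3-CNF formula. Every satisfying assignment yields a DBA of polynomial size. Conversely, every deterministic automaton for the language below an exponential threshold yields a satisfying assignment, whatever its acceptance condition. For suitable constants $\varepsilon>0$, the construction gives the following results.

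- **Determinization.** Given a history-deterministic co-Büchi automaton with at most $n$ states, it is NP-hard to distinguish whether it has a deterministic equivalent with at most $n$ states or none with at most $2^{n^\varepsilon}$ states (Corollary 13).
- **Minimization.** Unless 3SAT is decidable in subexponential time, no polynomial-time algorithm turns every DBA into an equivalent deterministic automaton with $2^{O(n^\varepsilon)}$ states, where $n$ is the size of a smallest equivalent DBA (Theorem 14).
- **Canonical forms.** Unless 3SAT has subexponential circuits, no canonical form for DBAs with deterministic output is computable in time $2^{O(n^\varepsilon)}$ (Theorem 15). Under the same assumption, this also holds for the characteristic samples, as defined in [7], of any polynomial-time learner with deterministic output (Corollary 16).
- **Active learning.** Unconditionally, learning DBAs of size $n$ with deterministic hypotheses requires queries of total size $2^{n^{1/13}}$ for large $n$. This holds even for randomized learners with unlimited computing power (Theorem 17).

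These bounds are optimal up to the exponent of $n$, since all DBAs with $n$ states over $\{0,1\}$ can be enumerated in time $2^{O(n\log n)}$. Under its complexity assumption, Corollary 16 answers the question of [7] negatively if the samples are required to be efficiently computable. It does not exclude small characteristic samples that are hard to find.

The closest earlier result is due to Abu Radi and Ehlers [1]. They prove that it is NP-hard to decide whether a minimal history-deterministic co-Büchi automaton has a deterministic equivalent of exactly the same size. All their instances have deterministic automata of polynomial size. Kuperberg and Skrzypczak [17] show that determinization can require exponentially many states, which leaves open whether a small deterministic automaton can be found when one exists. For DFAs consistent with a finite sample, strong inapproximability results are known [22, 10], but there the sample always provides a solution of linear size. The polynomial-time active learner of [21] uses additional queries about the target automaton, so Theorem 17 does not apply to it.

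Several ideas in our proofs come from elsewhere. The form of the main theorem follows the non-automatability of resolution by Atserias and Müller [6], as does the idea of letting a satisfying assignment guide a walk through a structure built by an adversary. Lemma 7 is a simple instance of the loop argument for turnstile streaming algorithms [18]. Theorem 15 uses Ko's tournament argument [16] in the way it is used for unique solutions in [15]; see [12] for canonical forms in general. Theorem 17 uses the standard method of answering queries according to a language that has no small representation [4, 14].

After the definitions in Section 2, we show in Section 3 how the size of deterministic automata can encode a prediction problem. Section 4 reduces satisfiability to this problem and proves the main theorem. Section 5 derives the consequences for minimization, canonical forms and learning, and Section 6 concludes.

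## 2 Preliminaries

A *transition system* (TS) $\mathcal T=(Q,\Sigma,\iota,\delta)$ has a finite set $Q$ of states, an initial state $\iota$ and a total transition function $\delta:Q\times\Sigma\to Q$. Its size $|\mathcal T|$ is the number of states. The *infinity set* of $w\in\Sigma^\omega$ consists of the transitions $(q,a)$ that the run on $w$ uses infinitely often.

A *DBA* is a TS with a set of accepting transitions. It accepts a word if the infinity set contains one of them. The *size* of a DBA language is the least size of a DBA for it.

A *deterministic Muller automaton* (DMA) is a TS with an arbitrary family of accepting infinity sets. This covers deterministic Büchi, co-Büchi, parity, Rabin and Streett automata, with acceptance on states or on transitions. Algorithms write out transition tables explicitly. The representation of the acceptance condition of a DMA plays no role for us.

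A *co-Büchi automaton* is a nondeterministic automaton whose transitions are either safe or rejecting. A run is accepting if it is eventually safe. The automaton is *history-deterministic* if some strategy, which chooses each transition based on the prefix read so far, produces an accepting run on every accepted word. We abbreviate such automata by HDCA. We use the following special case of [19, Lemma 2.2], which goes back to [17].

▶ **Lemma 1.** *Suppose that a co-Büchi automaton has at most one safe transition for each state and letter, and a rejecting transition from every state to every state on every letter. Then it is history-deterministic.*

Such an automaton accepts exactly the words that have a suffix with a safe run from some state.

Our languages are first defined over larger alphabets. For $|\Sigma|\ge2$, let $h=\lceil\log_2|\Sigma|\rceil$. Fix a surjection $\mathrm{dec}:\{0,1\}^h\to\Sigma$ with a right inverse $\mathrm{enc}$, and extend both to infinite words. For $L\subseteq\Sigma^\omega$, put $L^{\mathrm{bin}}=\mathrm{dec}^{-1}(L)$.

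▶ **Lemma 2.**

1. *A DBA or HDCA for $L$ with $N$ states can be turned in polynomial time into an automaton of the same type for $L^{\mathrm{bin}}$ with at most $2|\Sigma|N$ states.*
2. *For every DMA $\mathcal D$ over $\{0,1\}$, there is a DMA over $\Sigma$ with the same states that accepts $w$ iff $\mathcal D$ accepts $\mathrm{enc}(w)$. Its TS can be computed in polynomial time.*

**Proof.** For the first claim, store the incomplete codeword in the state and take the original transition on its last bit. The other transitions are non-accepting, respectively safe. A strategy of the original automaton carries over.

For the second claim, let $a$ act like $\mathrm{enc}(a)$. The infinity set of $w$ then determines the infinity set of $\mathrm{enc}(w)$ in $\mathcal D$. ◀

A *canonical form* is a function $\mathrm{can}$ that maps each DBA over $\{0,1\}$ to an equivalent DMA, such that $L(\mathcal A)=L(\mathcal B)$ implies $\mathrm{can}(\mathcal A)=\mathrm{can}(\mathcal B)$.

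A *sample* is a finite set of ultimately periodic words $uv^\omega$, each given by a pair $(u,v)$ and labeled positive or negative. A *passive learner* $f$ maps samples to DMAs. Following [7, 8], a sample $S$ consistent with $L$ is *characteristic* for $L$ and $f$ if $f(S)$ accepts $L$ and $f(S')=f(S)$ for all samples $S'\supseteq S$ consistent with $L$.

An *active learner* sends queries to an oracle for the target language. A membership query asks about a word $uv^\omega$ and has size $|u|+|v|$. An equivalence query presents a DMA $\mathcal H$ and has size $|\mathcal H|$. It is answered by "yes" or by an ultimately periodic counterexample. The final output of the learner counts as an equivalence query.

A *formula* is a nonempty set of clauses, each with one to three literals. We write $\ell$ for its length in bits. We say that 3SAT has *subexponential* algorithms or circuits if it has algorithms of running time, or circuits of size, $2^{O(\ell^\gamma)}$ for every $\gamma>0$. The exponential time hypothesis and its nonuniform version, respectively, exclude this.

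## 3 DBA Languages from Prediction Problems

This section constructs an ω-language from an NFA. A deterministic automaton for this language can be small only if, in effect, it anticipates some letter of the words accepted by the NFA.

### High-Level Description of the Idea

The input manipulates $k+1$ counters modulo a prime $p$. It consists of blocks, each of which increments the counters and then selects one of them. We call the value of the selected counter the record of the block. Records are read as vertices of a graph, and each vertex announces the selection that the next block will make. The language requires infinitely many blocks that violate an announcement or fail to follow an edge.

An automaton that knows one record can check the following blocks while storing a single counter, because each record says which counter is needed next. The difficulty is to obtain the first record. With fewer than $p^{k+1}$ states, the automaton can be made to lose the value of some counter, and the input can select exactly this counter.

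The graph restricts the possible sequences of selections. If this restriction guarantees that a simple prediction rule is eventually right, then a small automaton can wait for that moment.

▶ **Example 3.** Suppose that the selections are divided into rounds, and every permitted round contains two equal consecutive selections. An automaton that always stores the most recently selected counter obtains a record in each permitted round. Lemma 6 then gives a DBA with $O(kp^2)$ states. If all nonempty rounds are permitted, no prediction rule works, and Lemma 8 shows that $p^{k+1}$ states are necessary. ◀

### Formal Description of the Languages

Fix $k\ge1$ and let $D=\{0,\dots,k\}$. We use *closing letters* $\bar D=\{\bar d\mid d\in D\}$ and *increments* $I=\{\mathrm{inc}_d\mid d\in D\}$. Put
$$\Gamma=D\cup\bar D,\qquad \Sigma_k=\Gamma\cup I,\qquad \mathrm{sel}(d)=\mathrm{sel}(\bar d)=d.$$

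Let $\mathcal N$ be an NFA over $D$ with one initial state, and let $R(\mathcal N)$ be the set of nonempty words that it accepts. We define a graph $(V,E)$ with a labeling $\lambda:V\to\Gamma$. Its vertices are the transitions of $\mathcal N$, labeled by their letters, and the closing letters, labeled by themselves. There are edges

- from each transition to every transition that starts in its target state,
- from each closing letter to every transition that leaves the initial state, and
- from each transition that enters a final state to every closing letter.

For $a,a'\in\bar D$ and $u\in D^*$, the word $aua'$ therefore labels a path iff $u\in R(\mathcal N)$.

Let $p\ge|V|$ be a prime and fix a surjection $\nu:\mathbb Z_p\to V$. For $x\in I^*$, let $\#_d(x)\in\mathbb Z_p$ be the number of occurrences of $\mathrm{inc}_d$ in $x$ modulo $p$.

A word $w\in\Sigma_k^\omega$ is *well-formed* if it contains infinitely many closing letters. It then factors uniquely into *blocks* as $w=x_1a_1x_2a_2\cdots$ with $x_t\in I^*$ and $a_t\in\Gamma$. The *record* of block $t$ is
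$$v_t=\nu\big(\#_{\mathrm{sel}(a_t)}(x_t)\big).$$
A block $t\ge2$ is *faulty* unless $\lambda(v_{t-1})=a_t$ and $(v_{t-1},v_t)\in E$. The *rounds* of $w$ are the infixes of $a_1a_2\cdots$ strictly between consecutive closing letters.

If only finitely many blocks are faulty, then the records eventually form a path labeled by a suffix of $a_1a_2\cdots$. Hence:

> **(1)** If a well-formed word has only finitely many faulty blocks, then all but finitely many of its rounds belong to $R(\mathcal N)$.

A *predictor* $\mathcal P$ is a TS over $D$ in which each state has an output in $D$. It *hits* a word $d_0\cdots d_{r-1}$ if, for some $t<r$, the state reached on $d_0\cdots d_{t-1}$ has output $d_t$.

▶ **Definition 4.** *The language $L_{\mathcal N}$ consists of the well-formed words with infinitely many faulty blocks. The language $L_{\mathcal N,\mathcal P}$ additionally contains the well-formed words with infinitely many rounds that $\mathcal P$ does not hit.*

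By (1), we have $L_{\mathcal N,\mathcal P}=L_{\mathcal N}$ whenever $\mathcal P$ hits every word in $R(\mathcal N)$.

### Upper Bounds

The automata in the next two lemmas can be constructed in time polynomial in their size and in the sizes of $\mathcal N$ and $\mathcal P$.

▶ **Lemma 5.** *The language $L_{\mathcal N}$ has a DBA with at most $4p^{k+2}$ states. Its complement has an HDCA with at most $p^2+1$ states.*

**Proof.** The DBA stores all counters, the previous record if there is one, and a flag for a faulty block since the last closing letter. A transition on a closing letter is accepting if the flag is set or the current block is faulty. This requires at most $p^{k+1}\cdot(p+1)\cdot2$ states.

The HDCA has the states $V\times\mathbb Z_p$ and one further state, which has safe loops on all non-closing letters. From $(v,g)$, the letter $\mathrm{inc}_d$ leads safely to $(v,g+1)$ if $d=\mathrm{sel}(\lambda(v))$, and to $(v,g)$ otherwise. A letter $a\in\Gamma$ leads safely to $(\nu(g),0)$ if $a=\lambda(v)$ and $(v,\nu(g))\in E$. We add all rejecting transitions and apply Lemma 1.

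The extra state ensures that all words that are not well-formed are accepted. On a suffix of a well-formed word, a safe run is in state $(v_t,0)$ after the first block $t$ that it reads completely after a letter of $\Gamma$. From this state it continues safely forever iff no later block is faulty. Thus a well-formed word is accepted iff it has finitely many faulty blocks. ◀

▶ **Lemma 6.** *The language $L_{\mathcal N,\mathcal P}$ has a DBA with at most $8|\mathcal P|p^2$ states.*

**Proof.** The DBA stores a state $s$ of $\mathcal P$, an element $v\in V\cup\{\bot\}$, a value $g\in\mathbb Z_p$, and two flags *hit* and *alarm*. Initially $s$ is the initial state of $\mathcal P$, $v=\bot$, $g=0$, and both flags are clear.

The *watched counter* is $\mathrm{sel}(\lambda(v))$ if $v\ne\bot$, and the output of $s$ otherwise. The letter $\mathrm{inc}_d$ increments $g$ if $d$ is watched and has no effect otherwise. On $a\in\Gamma$, the DBA performs these steps:

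1. If $v=\bot$, it sets $v:=\nu(g)$ provided that $\mathrm{sel}(a)$ is watched. If instead $v\ne\bot$, it tests whether $\lambda(v)=a$ and $(v,\nu(g))\in E$. On success it sets $v:=\nu(g)$. On failure it sets $v:=\bot$ and raises *alarm*.
2. It resets $g$ to $0$.
3. If $a\in D$, it sets *hit* in case the output of $s$ is $a$, and then advances $s$ on $a$.
4. If $a$ is closing, the transition is accepting iff *alarm* is set or *hit* is clear. The DBA then resets $s$ and clears both flags.

No other transitions are accepting, so only well-formed words are accepted. By induction, whenever $v\neq\bot$, it is the record of the last completed block. In that case the test in Step 1 fails exactly if the current block is faulty. Hence infinitely many accepting transitions imply membership in $L_{\mathcal N,\mathcal P}$.

Conversely, consider a well-formed word with finitely many accepting transitions. From some point on, no alarm is raised and every round is hit. After the next hit we have $v\ne\bot$, and this remains true because there are no further alarms. All later blocks pass the test, so the word is not in $L_{\mathcal N,\mathcal P}$. ◀

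### Lower Bound

For the rest of this section, let $\mathcal T=(Q,\Sigma_k,\iota,\delta)$ be a TS with fewer than $p^{k+1}$ states.

▶ **Lemma 7.** *For each $q\in Q$ there are a counter $d_q\in D$, a state $\hat q$, and words $x_{q,g}\in I^*$ for $g\in\mathbb Z_p$, such that*

1. *$x_{q,g}$ leads from $q$ to $\hat q$ and $\#_{d_q}(x_{q,g})=g$, and*
2. *the set of transitions used on $x_{q,g}$ from $q$ does not depend on $g$.*

*Suitable $d_q$ and $\hat q$ can be computed in time polynomial in $|\mathcal T|$ and $p$.*

**Proof.** Consider only the transitions on $I$. Let $x$ lead from $q$ to a state $\hat q$ in a bottom strongly connected component $B$. Among the $p^{k+1}$ words
$$\mathrm{inc}_0^{e_0}\cdots\mathrm{inc}_k^{e_k}\qquad(0\le e_i<p),$$
two lead from $\hat q$ to the same state. Append to both a word over $I$ that returns to $\hat q$. The resulting loops differ in $\#_d$ for some $d$, so one of them, say $z$, has $\#_d(z)\ne0$. Put $d_q=d$.

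Let $z_B\in I^*$ be a loop on $\hat q$ that uses every $I$-transition of $B$. The words $xz_Bz^j$ for $0\le j<p$ all use the same set of transitions. Since $p$ is prime, $\#_d$ takes every value on them.

To find a suitable $d$, test in the product of $B$ with each counter whether some $(\hat q,g)$ with $g\ne0$ is reachable from $(\hat q,0)$. ◀

Fix the values $d_q$ and $\hat q$ computed in this way. The *evading sequence* of $q$ is
$$\alpha_q=d_{q_0}d_{q_1}\cdots,\qquad\text{where } q_0=q\text{ and } q_{j+1}=\delta(\hat q_j,d_{q_j}).$$

▶ **Lemma 8.** *Suppose that every $\alpha_q$ has a prefix in $R(\mathcal N)$. Then there are well-formed ultimately periodic words $w\notin L_{\mathcal N}$ and $w'\in L_{\mathcal N}$ with the same infinity set in $\mathcal T$, such that $w$ has at most $|\mathcal T|$ different rounds. In particular, no DMA with transition system $\mathcal T$ accepts $L_{\mathcal N}$.*

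**Proof.** For each $q$, fix a prefix $u_q\in R(\mathcal N)$ of $\alpha_q$ and an accepting run of $\mathcal N$ on it. We define states $q_t$ and letters $a_t\in\Gamma$ with
$$q_1=\iota,\qquad \mathrm{sel}(a_t)=d_{q_t},\qquad q_{t+1}=\delta(\hat q_t,a_t).$$
The letter $a_1$ is closing. After each closing letter $a_t$, the sequence continues with $u_{q_{t+1}}$ and then with another closing letter. This is consistent with the displayed conditions by the definition of evading sequences.

The fixed runs and the closing letters form a path $v_0v_1\cdots$ in $(V,E)$ with $\lambda(v_{t-1})=a_t$. Everything after a closing letter is determined by the state reached there. So the sequence of triples $(q_t,a_t,v_t)$ is ultimately periodic, and at most $|\mathcal T|$ different rounds occur.

For each vertex $v$, choose $g(v),g'(v)\in\mathbb Z_p$ with $\nu(g(v))=v$ and $\lambda(\nu(g'(v)))\ne\lambda(v)$. This is possible because there are at least two closing letters. Put
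$$w=\prod_{t\ge1}x_{q_t,g(v_t)}\,a_t,\qquad w'=\prod_{t\ge1}x_{q_t,g'(v_t)}\,a_t.$$
No block of $w$ is faulty, while every block of $w'$ after the first is faulty. By Lemma 7, both runs enter block $t$ in state $q_t$ and use the same set of transitions in that block. Their infinity sets therefore coincide. ◀

## 4 Hardness of the Prediction Problem

For a formula $\varphi$ with variables $X_0,\dots,X_{m-1}$, we now construct an NFA $\mathcal N_\varphi$. We read a word over $D$ as a description of a search with at most $2k$ open cases. Each letter discards a case, and after every $k$ letters the remaining cases are split on the next variable. The variables are repeated cyclically.

An assignment determines one case at any time, and its predictor guesses that this case is discarded next. The NFA verifies that none of the remaining cases can belong to a satisfying assignment. It cannot follow all cases at once, so it eliminates them from left to right.

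### The Forest of a Word

Let $d_0d_1\cdots$ be a finite or infinite word over $D$. Level $t$ of its forest has the *slots* $0,\dots,s_t-1$, where
$$s_t=2k-(t\bmod k).$$
Since $s_t\geq k+1$, every letter names a slot. Put $e_t=2$ if $k$ divides $t+1$, and $e_t=1$ otherwise. For $0\le b\le s_t$, define
$$\mu_{t,d}(b)=\begin{cases}e_t\,b&\text{if } b\le d,\\ e_t\,(b-1)&\text{if } b>d.\end{cases}$$

Write $\mu=\mu_{t,d_t}$. The *children* of slot $y$ on level $t$ are the slots $y'$ on level $t+1$ with $\mu(y)\le y'<\mu(y+1)$. Thus slot $d_t$ has no children, and every other slot has $e_t$ children.

The function $\mu$ is nondecreasing, with $\mu(0)=0$ and $\mu(s_t)=s_{t+1}$. Hence every slot on level $t+1$ has exactly one parent, and the children of an interval $[b,b')$ form the interval $[\mu(b),\mu(b'))$. In particular:

> **(2)** If $y'$ is a child of $y$, then $y<b$ iff $y'<\mu(b)$.

A *branch* starts on level $0$ and proceeds from parent to child. A slot $y$ on a level $t\equiv ik\pmod{km}$ *sets* $X_i$ to $y\bmod2$. We divide the levels and the letters into consecutive *windows* of length $km$. A branch spells an assignment in each window that it traverses.

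For $u\in D^{km}$, let $\mathrm{Asg}(u)$ be the set of assignments spelled in the first window by the branches that reach level $km$. Since parents are unique, $|\mathrm{Asg}(u)|\le2k$, and this set can be computed in polynomial time. The definitions are periodic in $t$. So if $u$ is any window of an infinite word, every infinite branch spells an element of $\mathrm{Asg}(u)$ in that window.

▶ **Example 9.** Let $k=m=2$ and $u=0211$. The slots on level $0$ set $X_0$ to $0,1,0,1$. The first two letters end the branches from the first and the last of these slots. After the split, the four branches spell $10,11,00,01$. The next two letters remove $11$ and then $00$, so $\mathrm{Asg}(u)=\{10,01\}$. ◀

For an assignment $\tau$, the *$\tau$-branch* starts in slot $\tau(X_0)$. Whenever there are two children, it takes the one that sets the next variable as $\tau$ does. It stops only when its current slot equals the next letter.

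The predictor $\mathcal P_\tau$ stores $t\bmod km$ and the current slot $y$ of the $\tau$-branch, and it outputs $\min(y,k)$. If the branch stops, the word has been hit, and $\mathcal P_\tau$ returns to its initial state. We have $|\mathcal P_\tau|\le2k^2m$, and:

> **(3)** If $\mathcal P_\tau$ does not hit $u$, then the $\tau$-branch reaches level $|u|$.

### The NFA of a Formula

A state of $\mathcal N_\varphi$ is a tuple $(t,b,J,U)$. Here $0\le t<km$, $0\le b\le s_t$, $J$ is a possibly empty interval of slots on level $t$, and $U$ is a subset of a clause of $\varphi$. The slots below $b$ have been eliminated, and the branches through $J$ have made all literals in $U$ false.

The initial state is $(0,0,[0,s_0),\emptyset)$. A state is final if $b=s_t$. On the letter $d$, the NFA increments $t$ modulo $km$, replaces $b$ by $\mu_{t,d}(b)$, replaces $J$ by its set of children, and keeps $U$. It also has three kinds of silent transitions:

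- **Reset.** Set $J:=[0,s_t)$ and $U:=\emptyset$.
- **Note.** If $t=ik$, choose $y\in J$ and set $J:=\{y\}$. Add to $U$ the literal over $X_i$ that is false when $X_i=y\bmod2$. This is allowed only if $U$ remains a subset of a clause.
- **Skip.** If $U$ is a clause of $\varphi$ and $b\in J$, increment $b$.

Silent transitions are removed in the usual way, without adding states. The size of $\mathcal N_\varphi$ is polynomial in $k$ and $\ell$.

▶ **Lemma 10.** *If $\tau$ satisfies $\varphi$, then $\mathcal P_\tau$ hits every word in $R(\mathcal N_\varphi)$.*

**Proof.** Suppose that $u$ is not hit. By (3), the $\tau$-branch exists throughout $u$. Let $y$ be its current slot. We claim that every run on $u$ maintains this invariant: $y\ge b$, and if $y\in J$, then $\tau$ makes every literal in $U$ false.

The invariant holds initially and is preserved by Reset. Reading a letter preserves it by (2) and the uniqueness of parents. Note preserves it because the $\tau$-branch sets each variable according to $\tau$. When Skip applies, $U$ is a clause and is satisfied by $\tau$. Therefore $y\notin J$, which gives $y\ne b$ and hence $y\ge b+1$.

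Since $y<s_t$, the run never reaches a final state. ◀

For the converse, the NFA needs no bound on the time it takes. This allows it to work with a single interval.

▶ **Lemma 11.** *Let $\alpha\in D^\omega$, and suppose that for no window $u$ of $\alpha$ the set $\mathrm{Asg}(u)$ contains a satisfying assignment. Then $\alpha$ has a prefix in $R(\mathcal N_\varphi)$.*

**Proof.** By (2), a branch that is strictly to the left of another one on some level stays so on all later levels. The infinite branches are therefore linearly ordered, and there are at most $2k$ of them. By König's lemma, a slot on no infinite branch has only finitely many descendants.

Say that a run has *passed* an infinite branch if the current slot of that branch is below $b$. By (2), only Skip can change the set of passed branches, and it can only enlarge it. We show that a run can be extended to pass the leftmost infinite branch $\pi$ that it has not yet passed.

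Read on to the beginning of the next window and apply Reset. The assignment spelled by $\pi$ in this window falsifies some clause $C$. On each level that sets a variable of $C$, apply Note with the slot of $\pi$. Afterwards $U=C$, and $J$ contains the slot of $\pi$.

Now consider the slots $y$ with $b\le y<\min J$. None of them lies on an infinite branch, since such a branch would be unpassed and to the left of $\pi$. Read further letters until these slots have no descendants left. At that point $\min J\le b$. The slot of $\pi$ is still in $J$ and is still at least $b$. Repeated applications of Skip therefore pass $\pi$.

After at most $2k$ such extensions, all infinite branches have been passed. The slots in $[b,s_t)$ then have only finitely many descendants. After sufficiently many further letters we have $b=s_t$, and the run accepts a nonempty prefix. ◀

### The Main Theorem

▶ **Theorem 12.** *There is a constant $c_0$ with the following property. With every formula $\varphi$ of length $\ell\geq 2$ and every $k\ge1$ one can associate a language $L_{\varphi,k}\subseteq\{0,1\}^\omega$ and a prime $p\le(k\ell)^{c_0}$, computable in time polynomial in $k\ell$, such that:*

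1. *An HDCA for the complement of $L_{\varphi,k}$ with at most $p^3$ states can be computed in time polynomial in $k\ell$. A DBA for $L_{\varphi,k}$ with at most $p^{k+3}$ states can be computed in time polynomial in $\ell$ and $p^{k+3}$.*
2. *From any satisfying assignment of $\varphi$, a DBA for $L_{\varphi,k}$ with at most $p^3$ states can be computed in time polynomial in $k\ell$.*
3. *From $\varphi$, $k$ and the TS of any DMA $\mathcal D$ for $L_{\varphi,k}$ with fewer than $p^{k+1}$ states, a satisfying assignment of $\varphi$ can be computed in time polynomial in $k\ell+|\mathcal D|$. In particular, no such DMA exists if $\varphi$ is unsatisfiable.*

**Proof.** Apply Section 3 to $\mathcal N_\varphi$, with $p$ the least prime satisfying $p\ge\max(|V|,192k^3m)$. By Bertrand's postulate, $p$ is polynomially bounded. Put $L_{\varphi,k}=L_{\mathcal N_\varphi}^{\mathrm{bin}}$. The binary encoding of Lemma 2 multiplies sizes by at most $2|\Sigma_k|\le12k$.

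The first claim follows from Lemma 5.

For the second, let $\tau$ satisfy $\varphi$. Lemma 10 gives $L_{\mathcal N_\varphi,\mathcal P_\tau}=L_{\mathcal N_\varphi}$. Lemma 6 then yields a DBA for $L_{\varphi,k}$ with at most $12k\cdot8\cdot2k^2m\cdot p^2\le p^3$ states.

For the third, use Lemma 2 to obtain the TS of a DMA for $L_{\mathcal N_\varphi}$ with the same states as $\mathcal D$. For each state $q$, compute the first window $u$ of $\alpha_q$ by Lemma 7, and test the assignments in $\mathrm{Asg}(u)$. Every window of an evading sequence is the first window of an evading sequence. If all tests failed, Lemma 11 would therefore show that every $\alpha_q$ has a prefix in $R(\mathcal N_\varphi)$. By Lemma 8, this contradicts the correctness of $\mathcal D$. ◀

▶ **Corollary 13.** *There is $\varepsilon>0$ such that, given $n$ in unary and an HDCA over $\{0,1\}$ with at most $n$ states, it is NP-hard to distinguish the following cases:*

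- *Some equivalent deterministic co-Büchi automaton has at most $n$ states.*
- *Every equivalent DMA has more than $2^{n^\varepsilon}$ states.*

**Proof.** Take $k=\ell$ and $n=p^3\le\ell^{6c_0}$ in Theorem 12. A DBA for a language is a deterministic co-Büchi automaton for its complement, and DMAs can be complemented without changing their TS. Finally, $p^{k+1}>2^\ell\ge2^{n^{1/(6c_0)}}$. ◀

## 5 Canonical Forms, Samples and Queries

In Theorems 14 and 15 and Corollary 16, let $c=10c_0$ and $0<\varepsilon\le1/c$. If 3SAT has no subexponential algorithms, respectively circuits, then the hypotheses of these statements fail for all sufficiently small $\varepsilon$.

### Minimization and Canonical Forms

▶ **Theorem 14.** *Suppose that an algorithm turns every DBA $\mathcal A$ over $\{0,1\}$ into an equivalent DMA with $2^{O(n^\varepsilon)}$ states in time $|\mathcal A|^{O(1)}\,2^{O(n^\varepsilon)}$, where $n$ is the size of $L(\mathcal A)$. Then 3SAT can be decided in time $2^{O(\ell^{c\varepsilon})}$.*

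**Proof.** Given $\varphi$, take $k=\lceil\ell^{7c_0\varepsilon}\rceil\le\ell$, and run the algorithm on the DBA from Theorem 12(1).

If $\varphi$ is satisfiable, then $n\le p^3\le\ell^{6c_0}$. For large $\ell$, the algorithm therefore stops within $2^{O(k\log\ell)}$ steps and returns an automaton with fewer than $2^k<p^{k+1}$ states. If $\varphi$ is unsatisfiable, no equivalent DMA is that small. We can thus decide satisfiability by stopping the computation at this time bound and counting states. ◀

A canonical form returns the same automaton on $\mathcal A$ and on a smallest equivalent DBA. Theorem 14 therefore applies to canonical forms that have output length $2^{O(n^\varepsilon)}$ and run in time polynomial in their input and output. The next theorem allows running time $2^{O(n^\varepsilon)}$ in the size of the *given* DBA, however small the output is.

▶ **Theorem 15.** *If some canonical form can be computed in time $2^{O(n^\varepsilon)}$ on DBAs with $n$ states, then 3SAT has circuits of size $2^{O(\ell^{c\varepsilon})}$.*

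**Proof.** Let $\ell$ be large and $k=\lceil\ell^{c\varepsilon}\rceil\le\ell$. For an unordered pair of distinct formulas $\varphi,\psi$ of length $\ell$, let $\chi$ be the standard 3-CNF encoding of their disjunction, taken in lexicographic order. It has length at most $\ell^2$. A satisfying assignment of either formula extends in polynomial time to one of $\chi$, and every satisfying assignment of $\chi$ satisfies $\varphi$ or $\psi$.

Given a satisfying assignment of one of the two formulas, proceed as follows:

1. Construct a DBA for $L_{\chi,k}$ with at most $p^3\le\ell^{9c_0}$ states by Theorem 12(2).
2. Compute its canonical form, which has at most $2^{O(\ell^{9c_0\varepsilon})}<p^{k+1}$ states.
3. Extract a satisfying assignment $\sigma$ of $\chi$ by Theorem 12(3).

This takes time $2^{O(\ell^{c\varepsilon})}$. Because of the second step, $\sigma$ depends only on the pair of formulas and not on the assignment that was supplied.

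Say that $\psi$ *helps* $\varphi$ if $\sigma$ satisfies $\varphi$. Of any two distinct satisfiable formulas of length $\ell$, one helps the other. In every nonempty set of such formulas, some member therefore helps at least half of the others. Starting with all of them, repeatedly choose such a member and remove it together with the formulas it helps. This selects at most $\ell+1$ formulas, and every satisfiable formula of length $\ell$ is either selected or helped by a selected one.

The circuit contains the selected formulas and a satisfying assignment for each. It accepts its input $\varphi$ if $\varphi$ is selected. Otherwise it runs the procedure on $\varphi$ and each selected formula, and accepts iff one of the resulting assignments satisfies $\varphi$. ◀

This applies to the two choices of DFAs in [7]. Any choice of their safe DFAs that depends only on the language gives a canonical form by [7, Lemma 10]. Small safe DFAs exist, but no such choice can be computed in subexponential time unless 3SAT has subexponential circuits.

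### Characteristic Samples

▶ **Corollary 16.** *Let $f$ be a polynomial-time passive learner. Suppose that from every DBA $\mathcal A$ over $\{0,1\}$ with $n$ states one can compute, in time $2^{O(n^\varepsilon)}$, a sample $S_{\mathcal A}$ that is characteristic for $L(\mathcal A)$ and $f$. Then 3SAT has circuits of size $2^{O(\ell^{c\varepsilon})}$.*

**Proof.** If $\mathcal A$ and $\mathcal B$ are equivalent, then $S_{\mathcal A}\cup S_{\mathcal B}$ is consistent with their language. Hence
$$f(S_{\mathcal A})=f(S_{\mathcal A}\cup S_{\mathcal B})=f(S_{\mathcal B}).$$
So $\mathcal A\mapsto f(S_{\mathcal A})$ is a canonical form computable in time $2^{O(n^\varepsilon)}$, and Theorem 15 applies. ◀

A weaker definition of characteristic samples lets the learner return different correct automata on different extensions of the sample [5]. Under that definition, the conclusion still holds if $S_{\mathcal A}$ depends only on $L(\mathcal A)$. We make no claim when neither the sample nor the resulting automaton has to be determined by the language.

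### Active Learning

The last result needs no complexity assumption. We use the predictors $\mathcal P_\tau$ to obtain exponentially many languages with small DBAs. Queries can hardly distinguish them from one fixed language that has no small DMA.

▶ **Theorem 17.** *Let $n$ be sufficiently large. For every active learner with DMAs as hypotheses, possibly randomized and computationally unbounded, there are a DBA language over $\{0,1\}$ of size at most $n$ and an oracle for it with the following property. The probability that the learner presents a correct hypothesis using queries of total size at most $2^{n^{1/13}}$ is at most $1/4$.*

**Proof.** Let $k$ be maximal with $(384k^4)^3\le n$, and put $m=k$. Let $\mathcal N$ be the NFA with $k^2+1$ states that accepts $D^{km}$. Its graph has at most $192k^4$ vertices. Choose a prime $p$ with $192k^4\le p\le384k^4$, and put
$$L_*=L_{\mathcal N}^{\mathrm{bin}},\qquad L_\tau=L_{\mathcal N,\mathcal P_\tau}^{\mathrm{bin}}\quad(\tau\in\{0,1\}^k).$$
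Then $L_*\subseteq L_\tau$. As in Theorem 12, each $L_\tau$ has size at most $p^3\le n$.

We first bound the number of assignments affected by one word. Let $w\in\Sigma_k^\omega$ be ultimately periodic, and suppose that $w\in L_{\mathcal N,\mathcal P_\tau}\setminus L_{\mathcal N}$. Then some round $u$ occurs infinitely often in $w$ and is not hit by $\mathcal P_\tau$. It has length $km$ by (1), and $\tau\in\mathrm{Asg}(u)$ by (3). Hence:

> **(4)** If at most $j$ different rounds occur infinitely often in $w$, then $w\in L_{\mathcal N,\mathcal P_\tau}\setminus L_{\mathcal N}$ for at most $2kj$ assignments $\tau$.

Next we fix a *default answer* for each query of size less than $p^{k+1}$.

A membership query $uv^\omega$ is answered according to $L_*$. The decoded word is ultimately periodic with period $|v|$, so at most $|v|$ different rounds occur infinitely often in it. By (4), the answer is correct for all but at most $2k|v|$ targets $L_\tau$.

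For an equivalence query $\mathcal H$, pass to the alphabet $\Sigma_k$ by Lemma 2. Every evading sequence has a prefix in $D^{km}$, so Lemma 8 provides words $w$ and $w'$ whose encodings $\mathcal H$ either both rejects or both accepts. In the first case return $\mathrm{enc}(w')$, which is a counterexample for every $L_\tau$. In the second case return $\mathrm{enc}(w)$. By (4), this is a counterexample for all but at most $2k|\mathcal H|$ targets.

For each $\tau$, fix an oracle for $L_\tau$ that gives the default answer whenever it is defined and correct. Put $B=2^k/(8k)<p^{k+1}$. Fix the random choices of the learner, and run it with default answers for as long as the total size of its queries is at most $B$. These answers are all correct for all but at most $2kB=2^k/4$ assignments $\tau$. For the other assignments, the interaction with the actual oracle is the same, and it contains no correct hypothesis within the budget $B$.

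Averaging over the random choices gives a $\tau$ for which the success probability within this budget is at most $1/4$. Since $k=\Theta(n^{1/12})$, we have $B\ge2^{n^{1/13}}$ for large $n$. ◀

The budget in Theorem 17 depends only on $n$. Counterexamples are not charged to it, and long counterexamples do not increase it.

## 6 Conclusion

We have shown that it is NP-hard to distinguish polynomial from exponential deterministic size, even for DBA languages over two letters that are given by a history-deterministic co-Büchi automaton for the complement. Unless 3SAT has subexponential circuits, canonical forms with deterministic output therefore require exponential time. Under the same assumption, so does the construction of characteristic samples in the sense of [7] for polynomial-time learners with deterministic output. For active learning with deterministic hypotheses, the exponential bound on the total size of the queries is unconditional. These results give a reason for the move to history-deterministic models in [2, 19, 9].

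We have not optimized the exponents, and it would be interesting to know whether the gap can be raised to $2^{n^{1-o(1)}}$. Our lower bounds also do not cover nondeterministic Büchi automata as output, because such an automaton can guess which counter will be selected. Whether a canonical nondeterministic Büchi automaton can be computed from a DBA in subexponential time remains open.
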